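\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Oracle inequalities without a compatibility condition for sign constrained regression on totally positive designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sign-constrained regression needs no tuning parameter, and it is known to predict as well as the Lasso if the design satisfies both a positive eigenvalue condition and a compatibility condition. The strong correlations that secure the first condition often destroy the second. We show that the second condition can be dropped for every stationary design with non-negative partial correlations. With $n$ observations, $p$ covariates, $s$ non-zero coefficients and positive eigenvalue constant $\tau$, the excess risk is at most of order $(s+\tau^{-2})\log p/n$, however ill-conditioned the design is. This holds for least squares and for Lipschitz losses such as the logistic and quantile losses. If the design has a transitive symmetry group, $\log p$ improves to $\log(ep/s)$, and non-negative least squares attains the bound $(2+o(1))\sigma^2s\log(p/s)/n$ in the sparse regime. No estimator has a smaller constant over this class of designs. The main tool is a product inequality for pinned Gaussian orthant probabilities.
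\end{abstract}

\section{Introduction}

When the number $p$ of explanatory variables exceeds the sample size $n$, accurate prediction is still possible if only $s\ll n$ of the variables matter. For the Lasso \cite{Tib} and its relatives, the usual guarantee is a prediction error of order $s\log p/(\phi^2n)$. Here $\phi$ is the compatibility constant of the design \cite{BvdG}, which is small as soon as a relevant variable is highly correlated with another variable.

If the signs of the coefficients are known, one may omit the penalty and minimize the empirical loss over the non-negative orthant. For the quadratic loss this is non-negative least squares (NNLS). Meinshausen \cite{Mei} and Slawski and Hein \cite{SH} proved that NNLS satisfies bounds of the above type if the design also fulfills the \emph{positive eigenvalue condition}. Koike and Tanoue \cite{KT} extended this to general convex losses.

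The two conditions pull in opposite directions, since the positive eigenvalue condition favors large correlations. The conflict is visible in the design on which \cite{KT}, following \cite{Mei}, test their theory. Its covariance matrix is
\begin{equation}\label{eq:toep}
\Sigma_{ij}=\rho^{|i-j|/p},\qquad 0<\rho<1.
\end{equation}
For this matrix $\phi^2\le 2s\log(1/\rho)/p$ (see Section \ref{sec:toep}). So for fixed $\rho$ the bounds just mentioned are at least of order $p\log p/n$, which is worse than the error of unconstrained least squares. The support-dependent separation constant of \cite[Section 4]{SH} degenerates too, and only the slow rate $\|\beta^*\|_1\sqrt{\log p/n}$ of \cite[Theorem 1]{SH} survives. Nevertheless, in the simulations of \cite{KT} the sign-constrained estimator gains on the Lasso as $\rho$ increases. This suggests the following question. \emph{Is there a kind of positive dependence under which sign constraints give the fast rate with no compatibility condition at all?}

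We show that stationarity together with non-negative partial correlations is enough. For Gaussian covariates the latter property is multivariate total positivity of order two (MTP$_2$). We call a design stationary if its Gram matrix is Toeplitz, or is invariant under a transitive group of permutations. The excess risk is governed by $d(S)/n$, where $d(S)$ is an effective dimension attached to the support $S$. If $\tau$ is the positive eigenvalue constant and $k=\max\{s,\tau^{-2}\}$, we prove that
\[
\frac k2\le d(S)\le
\begin{cases}
6k\log(4p)&\text{for all Toeplitz MTP$_2$ designs},\\
4k\log(4p/k)&\text{for all transitive MTP$_2$ designs}.
\end{cases}
\]
No other feature of the design appears, and the relevant variables need not be separated from one another. In the transitive case we also find the optimal leading constant. Without any symmetry, but with a diagonally dominant precision matrix, the factor $1/\phi^2$ can still be replaced by one of order $\log(es/\phi^2)$. All these upper bounds come from one inequality (Lemma \ref{lem:pin}). It says that adding a variable to the support costs at most a fixed amount, which does not depend on the variables already there.

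The closest earlier results concern particular dependence structures or other estimators. For a random walk design, NNLS is a form of isotonic regression, whose adaptive rate $s\log(ep/s)$ is known \cite{CGS,Bel}. The design \eqref{eq:toep} is close to this case, but those arguments rely on independent increments along a line. The Lasso on such designs is studied in \cite{KM,DHL}. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} obtain fast rates for ill-conditioned Gaussian designs and coefficients of unknown sign. They use a preconditioner built from the conditional independence graph, and their bounds grow at least linearly with its treewidth. We assume known signs, but use no preconditioner and no knowledge of the graph, which may even be complete. Total positivity has been used to remove condition numbers from graph recovery by greedy algorithms \cite{KKMM}, and to remove penalties from precision matrix estimation \cite{SH2,SGJ}. In noiseless super-resolution, non-negativity removes separation conditions under determinantal assumptions on the measurement kernel \cite{SRR}, which are unrelated to our assumption.

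Section \ref{sec:setting} describes the model and the effective dimension. Section \ref{sec:main} contains the bounds for this dimension, and Section \ref{sec:appl} turns them into oracle inequalities. Section \ref{sec:designs} treats concrete designs, including \eqref{eq:toep}, and gives counterexamples showing the role of each assumption.

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, $e_j$ for the standard basis vectors and $\one$ for the vector of ones. For $S\subset[p]$, $z_S$ and $A_{SS}$ denote a subvector and a submatrix. The relation $\succeq$, the minimum $\wedge$ and the maximum $\vee$ are understood coordinatewise. The densities of $N(0,1)$ and $N(0,\Sigma)$ are denoted by $\varphi$ and $\varphi_\Sigma$.

\section{Setting}\label{sec:setting}

We use the framework of \cite{KT} with a random design. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with $X\in\R^p$ and $p\ge2$. Let $\|\cdot\|$ be the $L^2$-norm with respect to the law of $X$, and put $f_\beta(x)=x^\top\beta$. The Gram matrix is $\Sigma=E[XX^\top]$, so that $\|f_\beta\|^2=\beta^\top\Sigma\beta$. We assume that $\Sigma$ is invertible and write $\Theta=\Sigma^{-1}$. For a loss function $\ell$, the sign-constrained estimator is
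\[
\hat\beta\in\arg\min_{\beta\succeq0}L(f_\beta),\qquad L(f)=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i).
\]
The fit $\hat f=f_{\hat\beta}$ is unchanged if the covariates are multiplied by positive constants. We therefore assume that $\Sigma_{jj}=1$ for all $j$.

If $\beta^*\succeq0$ has support $S$, then $\hat\beta-\beta^*$ belongs to the cone
\[
T_S=\{\delta\in\R^p:\delta_j\ge0\text{ for all }j\notin S\}.
\]
Throughout, $g$ denotes a random vector with law $N(0,\Sigma)$. We define the \emph{effective dimension} by $d(S)=d_\Sigma(S)=E[D_S(g)]$, where
\begin{equation}\label{eq:primal}
D_S(z)=\sup_{\delta\in T_S}\{2z^\top\delta-\delta^\top\Sigma\delta\}
=\Big(\sup_{\delta\in T_S,\ \delta^\top\Sigma\delta\le1}z^\top\delta\Big)^2 .
\end{equation}
This is the statistical dimension \cite{ALMT} of the cone $\Sigma^{1/2}T_S$. In particular $d(S)\le p$, and $d_\Sigma(S)$ is unchanged if $\Sigma$ is multiplied by a positive number. For a fixed design with Gram matrix $\Sigma$ and $N(0,\sigma^2)$ errors, $\sigma^2d(S)/n$ is exactly the supremum of the prediction risk of NNLS over all $\beta^*\succeq0$ with support $S$ \cite{OH,Bel}.

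The norm of the projection onto a closed convex cone equals the distance to the polar cone. Hence
\begin{equation}\label{eq:dual}
D_S(z)=\min\{w^\top\Theta w:\ w\succeq z,\ w_S=z_S\}.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Total positivity]\label{ass:mtp}
$\Theta_{ij}\le0$ for all $i\neq j$.
\end{assumption}

We use two standard consequences of this assumption \cite{KR83}. First, every principal submatrix of $\Theta$ has an entrywise non-negative inverse; in particular $\Sigma_{ij}\ge0$. Second,
\begin{equation}\label{eq:mtp}
\varphi_\Sigma(a)\varphi_\Sigma(b)\le\varphi_\Sigma(a\wedge b)\varphi_\Sigma(a\vee b)\qquad\text{for all }a,b\in\R^p.
\end{equation}

\begin{definition}[Positive eigenvalue constant \cite{Mei,SH}]
We set
\[
\tau^2=\min\{\beta^\top\Sigma\beta:\beta\succeq0,\ \|\beta\|_1=1\},\qquad r=\tau^{-2}.
\]
\end{definition}

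Under Assumption \ref{ass:mtp} we have $1\le r\le p$. We denote the minimizer by $\beta^\circ$. The optimality conditions give
\begin{equation}\label{eq:kkt}
(\Sigma\beta^\circ)_j\ge\tau^2\ \text{ for all }j,\qquad\text{with equality if }\beta^\circ_j>0.
\end{equation}

\begin{definition}[Stationary designs]
The matrix $\Sigma$ is \emph{Toeplitz} if $\Sigma_{ij}$ depends only on $|i-j|$. It is \emph{transitive} if the permutations $\varsigma$ of $[p]$ satisfying $\Sigma_{\varsigma(i)\varsigma(j)}=\Sigma_{ij}$ for all $i,j$ act transitively on $[p]$.
\end{definition}

For comparison only, we recall the compatibility constant
\[
\phi^2(A,S)=\min\{|S|\,\beta^\top\Sigma\beta:\|\beta_S\|_1=1,\ \|\beta_{S^c}\|_1\le A\},
\]
which \cite{KT} use with $A=3/\tau^2$. Let $\eta_S=\min\{1-\Sigma_{ij}:j\in S,\ i\ne j\}$. Testing with $e_j-e_i$ if $i\notin S$, and with $(e_j-e_i)/2$ if $i\in S$, gives
\begin{equation}\label{eq:compat}
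\phi^2(A,S)\le2|S|\eta_S\qquad\text{for all }A\ge1.
\end{equation}

\subsection{Bounds for the effective dimension}

In this section $S\subset[p]$ and $s=|S|$. We introduce the pinned orthant probability
\[
\gamma(S)=P(g_{S^c}\succeq0\mid g_S=0),
\]
with $\gamma([p])=1$. It is the external angle of the cone $\Sigma^{1/2}[0,\infty)^p$ at the face indexed by $S$. We attach two weights to each variable:
\[
\pi_j=\frac{\gamma(\{j\})}{\sum_{i=1}^p\Sigma_{ij}\gamma(\{i\})},\qquad
\alpha_j=P\Big(g_j=\max_{1\le i\le p}g_i\Big).
\]
The first theorem needs no stationarity.

\begin{theorem}\label{thm:general}
Under Assumption \ref{ass:mtp}, every $S\subset[p]$ satisfies
\begin{equation}\label{eq:general}
\max\Big\{s,\frac r2\Big\}\le d(S)\le s+2\sum_{j\in S}\log\frac1{\pi_j}+2r\log\frac{4p}r .
\end{equation}
If in addition $\Theta\one\succeq0$, then \eqref{eq:general} also holds with $\alpha_j$ in place of $\pi_j$.
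\end{theorem}

\begin{rmk}
The $\alpha_j$ sum to one, and $\pi_j\ge\gamma(\{j\})/\sum_i\gamma(\{i\})$. So the upper bound has the form of a risk bound for model averaging with a product prior \cite{LB}. The prior is supplied by the design. When $\Theta\one\succeq0$, it is the law of the index of the largest coordinate of $g$.
\end{rmk}

The proofs use the following classical facts.
\begin{enumerate}[label={\normalfont[G\arabic*]}]
\item\label{g:four} (Four functions theorem \cite[Theorem 2.1]{KR80}.) If measurable functions $q_1,\dots,q_4\ge0$ on $[0,\infty)^m$ satisfy $q_1(y)q_2(y')\le q_3(y\wedge y')q_4(y\vee y')$ for all $y,y'$, then $\int q_1\int q_2\le\int q_3\int q_4$.

\item\label{g:transport} If $\xi$ is a standard Gaussian vector and $B$ is closed, then $E[\mathrm{dist}(\xi,B)^2]\le2\log(1/P(\xi\in B))$. This is Talagrand's transportation inequality \cite{Tal} applied to the law of $\xi$ conditioned on $B$.

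\item\label{g:shift} Let $B=\{z:|a_l^\top z|\le\lambda(a_l^\top\Sigma a_l)^{1/2},\ l=1,\dots,m\}$ with $\lambda>0$, and let $u\in\R^p$. Then
\[
P(g-u\in B)\ge e^{-u^\top\Theta u/2}P(g\in B)\ge e^{-u^\top\Theta u/2}(1-e^{-\lambda^2/2})^m.
\]
The first step is a change of measure, followed by Jensen's inequality and the symmetry of $B$. The second is \v Sid\'ak's inequality \cite{Sid}.

\item\label{g:logc} Let $Q(t)=P(Z+tb\succeq0)$ for a non-degenerate Gaussian vector $Z$ and a fixed vector $b$. Let $\psi(t)=e^{-t^2/(2v)}Q(t)$ with $v>0$, and let $I$ be $\R$ or $[0,\infty)$. Then $\int_I\psi\le\sqrt{2\pi v}\max_I\psi$. Indeed, $Q$ is log-concave by Pr\'ekopa's theorem \cite{Pre}, so $\psi(t)\le\psi(t_0)e^{-(t-t_0)^2/(2v)}$ on $I$, where $t_0$ maximizes $\psi$ on $I$.
\end{enumerate}

The next lemma is the key step. Lattice inequalities such as \ref{g:four} and shifts such as \ref{g:shift} are standard tools in the study of pinning and entropic repulsion of random interfaces \cite{BDZ,Vel}, from which we borrow them.

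\begin{lemma}\label{lem:pin}
Under Assumption \ref{ass:mtp}, for every $S\subset[p]$ and $j\notin S$,
\[
\gamma(S\cup\{j\})\ge\pi_j\,\gamma(S).
\]
If in addition $\Theta\one\succeq0$, then also $\gamma(S\cup\{j\})\ge\alpha_j\,\gamma(S)$.
\end{lemma}

\begin{proof}
Let $U=[p]\setminus(S\cup\{j\})$, and write points of $\R^p$ as $(x,t,y)\in\R^S\times\R\times\R^U$. For $h\in\R$ define
\[
H_h(x,t)=\int_{[0,\infty)^U}\varphi_\Sigma\big((x,t,y)-h\one\big)\,dy,\qquad
F_h(t)=\int_{[0,\infty)^S}H_h(x,t)\,dx,
\]
where an integral over an empty set of coordinates is omitted. Note that
\begin{equation}\label{eq:F}
F_h(t)=\varphi(t-h)\,P(g_i\ge-h\text{ for all }i\ne j\mid g_j=t-h)
\end{equation}
does not depend on $S$. Call $h$ \emph{admissible} if $h=0$, or if $h>0$ and $\Theta\one\succeq0$.

\emph{Step 1: removing the dependence on $S$.} For admissible $h$, the ratio $\varphi_\Sigma(b-h\one)/\varphi_\Sigma(b)$ is a constant multiple of $\exp(h\,b^\top\Theta\one)$, so it is non-decreasing in $b$. With \eqref{eq:mtp} this gives
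\[
\varphi_\Sigma(a)\varphi_\Sigma(b-h\one)\le\varphi_\Sigma(a\wedge b)\,\varphi_\Sigma\big((a\vee b)-h\one\big).
\]
Take $a=(0,t,y)$ and $b=(x,0,y')$ with $x\succeq0$ and $t\ge0$. Then $a\wedge b=(0,0,y\wedge y')$ and $a\vee b=(x,t,y\vee y')$. So \ref{g:four} yields $H_0(0,t)H_h(x,0)\le H_0(0,0)H_h(x,t)$. Integrating over $x\succeq0$, we obtain
\begin{equation}\label{eq:ratio}
\frac{H_0(0,t)}{H_0(0,0)}\le\frac{F_h(t)}{F_h(0)}\qquad\text{for all }t\ge0.
\end{equation}
Now let $v=\Var(g_j\mid g_S)$ and
\[
\psi(t)=e^{-t^2/(2v)}P(g_U\succeq0\mid g_S=0,\ g_j=t).
\]
The function $\psi$ is a constant multiple of $H_0(0,\cdot)$. Moreover $\psi(0)=\gamma(S\cup\{j\})$ and $\gamma(S)=(2\pi v)^{-1/2}\int_0^\infty\psi$. By \ref{g:logc}, $\gamma(S)\le\max_{t\ge0}\psi(t)$. Thus the conditional variance $v$, which may be arbitrarily small, cancels. Together with \eqref{eq:ratio} this shows that
\begin{equation}\label{eq:step1}
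\gamma(S)\le\gamma(S\cup\{j\})\,\frac{\sup_{t\ge0}F_h(t)}{F_h(0)}\qquad\text{for every admissible }h.
\end{equation}

\emph{Step 2: the weight $\pi_j$.} Fix $t>0$. The vector field $z\mapsto\varphi_\Sigma(z)\Sigma e_j$ has divergence $-z_j\varphi_\Sigma(z)$, which is non-positive on $\{z\succeq0:z_j\le t\}$. Hence its total flux out of this region is non-positive. The flux through the face $z_j=t$ is $F_0(t)$. Since $\Sigma_{ij}\ge0$, the outward flux through the face $z_i=0$ is at least $-\Sigma_{ij}\varphi(0)\gamma(\{i\})$ for each $i\in[p]$. Therefore
\[
F_0(t)\le\varphi(0)\sum_{i=1}^p\Sigma_{ij}\gamma(\{i\})=F_0(0)/\pi_j ,
\]
and \eqref{eq:step1} with $h=0$ proves the first claim.

\emph{Step 3: the weight $\alpha_j$.} By \eqref{eq:F}, $\int_\R F_h(0)\,dh=P(g_j=\min_ig_i)=\alpha_j$, and
\[
F_h(0)=\varphi(h)\,P\big(g_i-\Sigma_{ij}g_j+h(1-\Sigma_{ij})\ge0\text{ for all }i\ne j\big).
\]
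The last probability is non-decreasing in $h$, so $h\mapsto F_h(0)$ attains its maximum at some $h_0\ge0$. By \ref{g:logc}, $\alpha_j\le\sqrt{2\pi}F_{h_0}(0)$. Also $F_{h_0}(t)\le1/\sqrt{2\pi}$ for all $t$, by \eqref{eq:F}. If $\Theta\one\succeq0$, then $h_0$ is admissible, and \eqref{eq:step1} proves the second claim.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{thm:general}]
For $w\in\R^p$ put $\tilde w=w_{S^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}w_S$. Then
\[
w^\top\Theta w=w_S^\top\Sigma_{SS}^{-1}w_S+\tilde w^\top\Theta_{S^cS^c}\tilde w .
\]
Hence \eqref{eq:dual} gives
\begin{equation}\label{eq:split}
d(S)=s+E\big[\min\{u^\top\Theta_{S^cS^c}u:u\succeq\tilde g\}\big],\qquad
\tilde g\sim N\big(0,(\Theta_{S^cS^c})^{-1}\big).
\end{equation}
The minimum is the squared Mahalanobis distance from $\tilde g$ to the negative orthant, and $\tilde g$ lies in this orthant with probability $\gamma(S)$. By \ref{g:transport} and repeated use of Lemma \ref{lem:pin},
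\[
d(S)\le s+2\log\frac1{\gamma(S)}\le s+2\sum_{j\in S}\log\frac1{\pi_j}+2\log\frac1{\gamma(\emptyset)},
\]
and likewise with $\alpha_j$ if $\Theta\one\succeq0$.

To bound $\gamma(\emptyset)$, let $\lambda=\sqrt{2\log(2p/r)}$ and $u=\lambda r\Sigma\beta^\circ$. Then $u\succeq\lambda\one$ by \eqref{eq:kkt}, and $u^\top\Theta u=\lambda^2r$. Using \ref{g:shift} and the inequality $1-x\ge4^{-x}$ on $[0,1/2]$, we get
\[
\gamma(\emptyset)\ge P\big(g-u\in[-\lambda,\lambda]^p\big)
\ge\Big(\frac r{2p}\Big)^r\Big(1-\frac r{2p}\Big)^p\ge\Big(\frac r{4p}\Big)^r .
\]
This proves the upper bounds.

The inequality $d(S)\ge s$ follows from \eqref{eq:split}. Finally, take $\delta_j=r\beta^\circ_jg_j^+$ in \eqref{eq:primal}, where $g_j^+=\max\{g_j,0\}$. By \eqref{eq:kkt} and the inequalities $\Sigma_{ij}\ge0$ and $2g_i^+g_j^+\le(g_i^+)^2+(g_j^+)^2$,
\[
\delta^\top\Sigma\delta\le r\sum_j\beta_j^\circ(g_j^+)^2=g^\top\delta.
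\]
Hence $d(S)\ge E[g^\top\delta]=r/2$.
\end{proof}

Individual weights can be exponentially small in $p$. Stationarity rules this out.

\begin{theorem}\label{thm:stat}
Suppose that Assumption \ref{ass:mtp} holds, and let $S\subset[p]$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item If $\Sigma$ is Toeplitz, then
\[
d(S)\le s+4s\log p+2r\log(4p/r).
\]
\item If $\Sigma$ is transitive, then for every real $k\in[r,p]$,
\begin{equation}\label{eq:trans}
d(S)\le s+2s\log(p/k)+k+2k\log(4p/k).
\end{equation}
In particular, $d(S)\le4k\log(4p/k)$ for $k=\max\{s,r\}$. If $s/p\to0$ and $s\tau^2\to\infty$, then
\begin{equation}\label{eq:two}
d(S)\le(2+o(1))\,s\log(p/s),
\end{equation}
where the $o(1)$ term depends only on $s/p$ and $s\tau^2$.
\end{enumerate}
\end{theorem}

\begin{rmk}
The bound in \cite[Theorem 3.1]{KT} has the quantity $\phi^{-2}(1+3\tau^{-2})^2s\log p$ in place of $d(S)$. In Theorem \ref{thm:stat} the factor $\phi^{-2}$ is absent, and $\tau^{-2}$ is added to $s$ instead of multiplying it. By the lower bound in \eqref{eq:general}, both terms are needed.
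\end{rmk}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{thm:stat}]
(a) By Theorem \ref{thm:general} it suffices to show that $\kappa:=\Theta\one\succeq0$ and that $\alpha_j\ge p^{-2}$ for all $j$.

Put $a_l=-\Theta_{1,l+1}/\Theta_{11}\ge0$ and $A(z)=1-\sum_{l=1}^{p-1}a_lz^l$. We recall why this prediction polynomial has no zero $x\in(0,1]$. Otherwise $A(z)=(1-z/x)\sum_{l=0}^{p-2}c_lz^l$ with $c_0=1$. The variables $V_1=\sum_lc_lg_{l+1}$ and $V_2=\sum_lc_lg_{l+2}$ have the same variance. The variable $V_1-V_2/x=(\Theta g)_1/\Theta_{11}$ is uncorrelated with $g_2,\dots,g_p$, and hence with $V_2$. So $\Cov(V_1,V_2)\ge\Var(V_2)$. This forces $V_1=V_2$, which contradicts the invertibility of $\Sigma$. Thus $A(1)>0$, and $\kappa_1=\Theta_{11}A(1)>0$.

Deleting the first row and column of $\Sigma$ gives the same matrix as deleting the last. Let $\kappa'$ be the vector of row sums of the inverse of this matrix. That inverse is the Schur complement of $\Theta_{11}$ in $\Theta$, and also that of $\Theta_{pp}$. Since $\Theta$ is invariant under reversal of the indices, we obtain
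\[
\kappa_{j+1}+a_j\kappa_1=\kappa'_j=\kappa_j+a_{p-j}\kappa_1,\qquad j=1,\dots,p-1.
\]
Hence $\kappa_{j+1}\ge\kappa_j-a_j\kappa_1$. Summing gives $\kappa_j\ge\kappa_1A(1)>0$ for all $j$.

Next fix $j$. For $i,l\ne j$, the number $\Sigma_{il}-\Sigma_{ij}\Sigma_{jl}$ is an entry of the inverse of a principal submatrix of $\Theta$, so it is non-negative. Therefore
\[
\Cov(g_i-g_j,\,g_l-g_j)\ge(1-\Sigma_{ij})(1-\Sigma_{jl})\ge0 .
\]
By Slepian's inequality \cite{Sle}, a Gaussian orthant probability does not increase when off-diagonal covariances are lowered. We set the covariances between the increments with $i<j$ and those with $i>j$ to zero. By stationarity and reversibility, this gives
\[
\alpha_j\ge b_j\,b_{p+1-j},\qquad\text{where }b_l=P\Big(g_1=\max_{i\le l}g_i\Big).
\]
Extend $g$ to an infinite stationary Gaussian sequence, for instance by the Yule--Walker autoregression of order $p-1$. The extension need not satisfy Assumption \ref{ass:mtp}. In a window of length $2l-1$, each index has at least $l-1$ indices on one of its sides. So it carries the maximum over the window with probability at most $b_l$. Thus $(2l-1)b_l\ge1$, and
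\[
\alpha_j\ge\frac1{(2j-1)(2p-2j+1)}\ge\frac1{p^2}.
\]

(b) By transitivity, $\gamma(\{j\})$ does not depend on $j$, and $\Sigma\one=\chi\one$ for some $\chi>0$. Hence $\beta^\circ=\one/p$, $r=p/\chi$ and $\pi_j=1/\chi=r/p$. Theorem \ref{thm:general} gives
\begin{equation}\label{eq:trans0}
d(S)\le s+2s\log(p/r)+2r\log(4p/r).
\end{equation}
We improve this by applying it to a less correlated design. For $\mu\ge0$ let $\Sigma_\mu=(\Theta+\mu I)^{-1}$. After division by its constant diagonal entry, $\Sigma_\mu$ is a transitive correlation matrix satisfying Assumption \ref{ass:mtp}. Its value of $r$ is
\[
r_\mu=(\chi^{-1}+\mu)\tr\Sigma_\mu .
\]
This is continuous in $\mu$, with $r_0=r$ and $r_\mu\to p$ as $\mu\to\infty$. Since \eqref{eq:trans} is trivial for $k=p$, we may choose $\mu$ with $r_\mu=k$.

Write $g=g'+g''$ with independent $g'\sim N(0,\Sigma_\mu)$ and $g''\sim N(0,\Sigma-\Sigma_\mu)$. Let $w'$ be the minimizer in \eqref{eq:dual} for the vector $g'$ and the matrix $\Theta+\mu I$. Then $w'+g''$ is feasible in \eqref{eq:dual} for $g$, and $w'$ is independent of $g''$. Since $\Theta(\Sigma-\Sigma_\mu)=\mu\Sigma_\mu$, we obtain
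\[
d_\Sigma(S)\le E[w'^\top\Theta w']+\mu\tr\Sigma_\mu\le d_{\Sigma_\mu}(S)+k .
\]
Applying \eqref{eq:trans0} to $\Sigma_\mu$ proves \eqref{eq:trans}.

For $k=\max\{s,r\}$, the right-hand side of \eqref{eq:trans} is at most $2k\log(ep/k)+2k\log(4p/k)\le4k\log(4p/k)$. For \eqref{eq:two}, take $k=\max\{r,\,s/\log(p/s)\}$. Then $k=o(s)$ and $\log(p/k)\le\log(p/s)+\log\log(p/s)$.
\end{proof}

Without symmetry the conditioning of the design does matter. If $\Theta$ is diagonally dominant, however, it enters only through a logarithm.

\begin{theorem}\label{thm:log}
Suppose that Assumption \ref{ass:mtp} holds and that $\Theta\one\succeq0$. Then every non-empty $S\subset[p]$ satisfies
\[
d(S)\le3s+s\Big(4+\log\frac1{\eta_S}\Big)\log p+2r\log\frac{4p}r .
\]
\end{theorem}

\begin{rmk}
By \eqref{eq:compat}, $\log(1/\eta_S)\le\log(2s/\phi^2(A,S))$ for all $A\ge1$. Example \ref{ex:ultra} shows that the product $\log(1/\eta_S)\log p$ cannot be improved, already for $s=1$.
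\end{rmk}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{thm:log}]
Fix $j\in S$, and put $\eta=\eta_S$ and $\lambda=\sqrt{2\log p}$. Define $V(x)=\sqrt2\lambda(1-\sqrt{1-x})$ on $[0,1-\eta]$, and extend $V$ linearly to $[1-\eta,1]$ with $V(1)=\sqrt2\lambda$. Let $u_i=V(\Sigma_{ij})$. Then $u_j-u_i=\lambda\Var(g_i-g_j)^{1/2}$ for all $i$. Consider
\[
B=\{z:|z_i-z_j|\le u_j-u_i\text{ for all }i\ne j\}.
\]
If $g-u\in B$, then $g_j=\max_ig_i$. So \ref{g:shift} and $(1-1/p)^{p-1}\ge1/e$ give
\[
2\log(1/\alpha_j)\le2+u^\top\Theta u .
\]
For any vectors $w,w'$ we have
\[
w^\top\Theta w'=\sum_{i<l}(-\Theta_{il})(w_i-w_l)(w'_i-w'_l)+\sum_i(\Theta\one)_iw_iw_i',
\]
and all the coefficients are non-negative. Let $J(x)=\int_0^xV'(y)^2dy$. By the Cauchy--Schwarz inequality, $(V(x)-V(y))^2\le(x-y)(J(x)-J(y))$. Also $V(0)=J(0)=0$. Taking $w=\Sigma e_j$ and $w_i'=J(\Sigma_{ij})$, we conclude that
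\[
u^\top\Theta u\le w^\top\Theta w'=J(1)=2\lambda^2\Big(1+\frac14\log\frac1\eta\Big)=\Big(4+\log\frac1\eta\Big)\log p .
\]
Now apply Theorem \ref{thm:general} with the weights $\alpha_j$.
\end{proof}

\section{Application to Lipschitz and quadratic loss functions}\label{sec:appl}

Fix $\beta^*\succeq0$ with support $S$ of size $s$, and put $f^*=f_{\beta^*}$. Let $\bar d$ be any number with $\bar d\ge d(S)$, such as one of the upper bounds of Section \ref{sec:main}. The passage from $\bar d$ to a risk bound follows known lines: see \cite{CLL} for Lipschitz losses and \cite{CRPW,OTH} for the quadratic loss. We include the short proofs.

\subsection{Lipschitz loss functions}

Let $\bar L(f)=E[L(f)]$. Assume that $\bar L$ has a minimizer $f^0$ among square integrable functions, and let $\mathcal E(f)=\bar L(f)-\bar L(f^0)$ be the excess risk. We impose the following conditions.
\begin{enumerate}[label={\normalfont[A\arabic*]}]
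\item\label{a:loss} For every $y$, the map $\ell(\cdot,y)$ is convex and $c_L$-Lipschitz. Moreover $E|\ell(0,Y)|<\infty$.
\item\label{a:subg} There is $K>0$ such that $E\exp\{(X^\top\beta)^2/K^2\}\le2$ whenever $\|f_\beta\|\le1$.
\item\label{a:margin} There are $c,R>0$ such that $\mathcal E(f_\beta)\ge c\|f_\beta-f^0\|^2$ whenever $\|f_\beta-f^*\|\le R$.
\end{enumerate}
For centered Gaussian covariates, \ref{a:subg} holds with $K=2$ whatever $\Sigma$ is.

\begin{theorem}\label{thm:lip}
There is a universal constant $C_0$ with the following property. Assume \ref{a:loss}--\ref{a:margin}, let $t\ge1$, and set
\[
\lambda=C_0Kc_L\sqrt{\frac{\bar d+t}n},\qquad M=\frac{2\lambda}c+2\sqrt{\frac{\mathcal E(f^*)}c}.
\]
If $M\le R$, then with probability at least $1-e^{-t}$ a minimizer $\hat\beta$ exists, and every minimizer satisfies $\|\hat f-f^*\|\le M$ and
\[
\mathcal E(\hat f)\le(1+\epsilon)\mathcal E(f^*)+\Big(2+\frac1\epsilon\Big)\frac{C_0^2K^2c_L^2}{c}\cdot\frac{\bar d+t}n\qquad\text{for all }\epsilon>0.
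\]
\end{theorem}

\begin{proof}
Let $B=\{\delta\in T_S:\|f_\delta\|\le M\}$ and
\[
Z=\sup_{\delta\in B}\big|(L-\bar L)(f_{\beta^*+\delta})-(L-\bar L)(f^*)\big|.
\]
Put $W=n^{-1/2}\sum_i\omega_iX_i$, where the $\omega_i$ are independent random signs. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} give
\[
(E[Z^t])^{1/t}\le\frac{4c_L}{\sqrt n}\Big(E\sup_{\delta\in B}|W^\top\delta|^t\Big)^{1/t}.
\]
By \ref{a:subg}, the sub-Gaussian norm of $W^\top\delta$ is at most a universal multiple of $K\|f_\delta\|$ for every $\delta\in\R^p$. The generic chaining tail bound and the majorizing measure theorem \cite[Sections 8.5--8.6]{Ver} then give, for a universal constant $C$,
\[
\Big(E\sup_{\delta\in B}|W^\top\delta|^t\Big)^{1/t}\le CK\Big(E\sup_{\delta\in B}g^\top\delta+M\sqrt t\Big)\le CKM\big(\sqrt{\bar d}+\sqrt t\big).
\]
By Markov's inequality, $Z\le\lambda M$ with probability at least $1-e^{-t}$ if $C_0$ is large enough. We work on this event.

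Put $b=\sqrt{\mathcal E(f^*)/c}$. By \ref{a:margin}, $\|f^*-f^0\|\le b$. If $\beta\succeq0$ and $\|f_\beta-f^*\|=M$, then $\beta-\beta^*\in B$, and so
\[
L(f_\beta)-L(f^*)\ge c(M-b)^2-cb^2-\lambda M=\lambda M>0.
\]
By convexity, $L(f_\beta)>L(f^*)$ for all $\beta\succeq0$ with $\|f_\beta-f^*\|\ge M$. Hence minimizers exist by compactness, and they all lie in $\beta^*+B$. Since $L(\hat f)\le L(f^*)$,
\[
\mathcal E(\hat f)\le\mathcal E(f^*)+Z\le\mathcal E(f^*)+2\lambda^2/c+2\lambda b.
\]
It remains to use $2\lambda b\le\epsilon\mathcal E(f^*)+\lambda^2/(\epsilon c)$.
\end{proof}

In the next two examples $X\sim N(0,\Sigma)$ and the model is well specified, so that $f^0=f^*$. We take $c_L=R=1$. The point is that the margin constant $c$ does not depend on the conditioning of $\Sigma$ either.

\begin{example}[Logistic regression]
Let $P(Y=1\mid X)=G(X^\top\beta^*)$ with $G(a)=1/(1+e^{-a})$, and let $\ell$ be the negative log-likelihood. Put $b=1+\|f^*\|$. If $\|f_\beta-f^*\|\le1$, then $X^\top\beta=b'\xi$ with $0\le b'\le b$ and a standard normal $\xi$ that is linear in $X$. Splitting $X^\top\delta$ into a multiple of $\xi$ and an independent part, we get
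\[
E\big[G'(X^\top\beta)(X^\top\delta)^2\big]\ge G'(1)\,E\big[\xi^21_{\{|\xi|\le1/b\}}\big]\,\|f_\delta\|^2 .
\]
By Taylor's theorem, \ref{a:margin} holds with $c$ equal to a universal multiple of $(1+\|f^*\|)^{-3}$.
\end{example}

\begin{example}[Quantile regression]\label{ex:quant}
Let $Y=X^\top\beta^*+\varepsilon$, where $\varepsilon$ is integrable and independent of $X$. Suppose that the $q$-quantile of $\varepsilon$ is zero and that $\varepsilon$ has a density which is at least $b>0$ on $[-1,1]$. For the check loss of level $q$ and $\|f_\delta\|\le1$,
\[
\mathcal E(f_{\beta^*+\delta})\ge\frac b2E\min\{(X^\top\delta)^2,1\}\ge\frac b4\|f_\delta\|^2,
\]
because $E\min\{\xi^2,1\}>1/2$ for a standard normal $\xi$. So \ref{a:margin} holds with $c=b/4$.
\end{example}

\subsection{Quadratic loss function}

Now let $X\sim N(0,\Sigma)$ and $Y_i=X_i^\top\beta^*+\varepsilon_i$, where $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is independent of the covariates. Let $\hat\beta$ be any NNLS estimator.

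\begin{theorem}\label{thm:ls}
Let $u>0$ and suppose that $b:=\sqrt{\bar d}+u<\sqrt{n-1}$. With probability at least $1-2e^{-u^2/2}$,
\[
\|\hat f-f^*\|\le\frac{b\,\|\varepsilon\|_2}{(\sqrt{n-1}-b)^2}.
\]
In particular, $\hat\beta=\beta^*$ on this event if there is no noise.
\end{theorem}

\begin{proof}
Let $\mathbf X$ be the design matrix and $\hat\delta=\hat\beta-\beta^*\in T_S$. The first-order optimality condition gives $\|\mathbf X\hat\delta\|_2^2\le\varepsilon^\top\mathbf X\hat\delta$. Given $\varepsilon$, the vector $\mathbf X^\top\varepsilon$ has the law of $\|\varepsilon\|_2\,g$. By \eqref{eq:primal} and Gaussian concentration, with probability at least $1-e^{-u^2/2}$,
\[
\varepsilon^\top\mathbf X\delta\le b\|\varepsilon\|_2\|f_\delta\|\qquad\text{for all }\delta\in T_S.
\]
By Gordon's theorem \cite{Gor} (see also \cite[Section 3]{CRPW}), the minimum of $\|\mathbf X\delta\|_2$ over $\delta\in T_S$ with $\|f_\delta\|=1$ has expectation at least $\sqrt{n-1}-\sqrt{d(S)}$. By concentration, it is at least $\sqrt{n-1}-b$ with probability at least $1-e^{-u^2/2}$. Combining the three inequalities proves the theorem.
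\end{proof}

On a transitive MTP$_2$ design with $s/p\to0$ and $s\tau^2\to\infty$, exact recovery from noiseless data therefore takes at most $(2+o(1))s\log(p/s)$ observations. In the presence of noise we obtain the optimal constant.

\begin{theorem}\label{thm:minimax}
Let the errors be $N(0,\sigma^2)$ with $\sigma>0$. Suppose that $s\to\infty$, $s/p\to0$ and $s\log(p/s)/n\to0$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item For every sequence of transitive designs satisfying Assumption \ref{ass:mtp} and $s\tau^2\to\infty$,
\[
\sup_{\beta^*}P\Big(\|\hat f-f^*\|^2>(2+\epsilon)\frac{\sigma^2s\log(p/s)}n\Big)\to0 .
\]
\item For $\Sigma=(I+\one\one^\top)/2$, which is such a design, every estimator $\tilde\beta$ satisfies
\[
\sup_{\beta^*}P\Big(\|f_{\tilde\beta}-f^*\|^2>(2-\epsilon)\frac{\sigma^2s\log(p/s)}n\Big)\to1 .
\]
\end{enumerate}
Both suprema are over all $\beta^*\succeq0$ with $s$ non-zero entries.
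\end{theorem}

\begin{rmk}
The constant $2$ is the classical one for nearly black vectors \cite{DJHS}. Su and Cand\`es \cite{SC} attain it for independent Gaussian covariates with the SLOPE penalty, and our proof of (b) adapts their block prior. The new statement is (a), in which there is no penalty, $\sigma$ is unknown, and the design may be arbitrarily close to singular.
\end{rmk}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{thm:minimax}]
(a) Apply Theorem \ref{thm:ls} with $\bar d$ from \eqref{eq:two} and $u=\bar d^{1/4}$, and note that $\|\varepsilon\|_2^2/n\to\sigma^2$ in probability.

(b) We may assume that $\sigma=1$. Write $X_i=(\zeta_i\one+Z_i)/\sqrt2$ with independent standard Gaussian $\zeta_i\in\R$ and $Z_i\in\R^p$, and reveal these variables to the estimator. Let $m=\lfloor p/s\rfloor$, and define $a>0$ by $na^2=2(1-\epsilon/4)\log m$. Choose one index uniformly and independently from each of $s$ disjoint blocks of size $m$. Let $\theta$ be the indicator vector of the chosen indices, and let $\beta^*=\sqrt2a\theta$. Then $Y_i-as\zeta_i=aZ_i^\top\theta+\varepsilon_i$.

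We claim that the posterior mean $\bar\theta$ satisfies $E\|\bar\theta\|_2^2=o(s)$. By Jensen's inequality, the contribution of one block can only increase if the indices chosen in the other blocks are revealed. We then observe independent standard Gaussian vectors $z_1,\dots,z_m\in\R^n$ and $y=az_J+\varepsilon$, where $J$ is uniform on $[m]$. The contribution is the expected sum of the squared posterior probabilities of $J$. This is at most $P(\hat J=J)$, where $\hat J$ is the posterior mode.

Let $\Lambda$ be the density of the law of $(J,z,y)$ with respect to the product of the laws of $J$, $z$ and $y$. Then
\[
\log\Lambda=\frac n2\log(1+a^2)+\frac12\Big(\frac{\|y\|_2^2}{1+a^2}-\|y-az_J\|_2^2\Big).
\]
Under the true law, $\log\Lambda$ has mean at most $(1-\epsilon/4)\log m$ and variance $na^2/(1+a^2)\le2\log m$. Under the product law, $\hat J=J$ has probability $1/m$. By Chebyshev's inequality,
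\[
P(\hat J=J)\le m^{-\epsilon/8}+P(\Lambda>m^{1-\epsilon/8})\to0,
\]
which proves the claim.

Let $v$ be a unit vector, depending only on the data, such that $\tilde\beta\in\R v$. Since $\theta\succeq0$,
\[
E|v^\top\theta|\le E\sum_j|v_j|\bar\theta_j\le E\|\bar\theta\|_2=o(\sqrt s).
\]
Consequently,
\[
\|f_{\tilde\beta}-f^*\|^2\ge\tfrac12\|\tilde\beta-\beta^*\|_2^2\ge a^2\{s-(v^\top\theta)^2\}=(1-o_P(1))\,a^2s .
\]
Since $a^2s=(2-\epsilon/2+o(1))s\log(p/s)/n$, the proof is complete.
\end{proof}

\section{Examples of designs}\label{sec:designs}

\subsection{Toeplitz design}\label{sec:toep}

We return to \eqref{eq:toep}. Put $T=\log(1/\rho)$ and $a=\rho^{1/p}$. For every non-empty $S$ we have $\eta_S=1-a\le T/p$. So \eqref{eq:compat} gives $\phi^2(A,S)\le2sT/p$, as stated in the Introduction. Theorem \ref{thm:stat}(a) applies to this design, and a comparison with a circulant matrix gives slightly more.

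\begin{corollary}\label{cor:toep}
For the design \eqref{eq:toep} with $p\ge3$, every $S\subset[p]$ satisfies
\[
d(S)\le4k\log(4p/k),\qquad k=\min\big\{p,\ \max\{s+2,\ 1+T/2\}\big\}.
\]
\end{corollary}

\begin{proof}
The matrix $(1-a^2)\Theta$ is tridiagonal, with off-diagonal entries $-a$ and diagonal $(1,1+a^2,\dots,1+a^2,1)$. Let $\Pi$ be the cyclic shift matrix, and define
\[
\Theta^c=\frac{(1+a^2)I-a(\Pi+\Pi^\top)}{1-a^2},\qquad\Sigma^c=(\Theta^c)^{-1}.
\]
The matrices $\Theta$ and $\Theta^c$ agree on $\{2,\dots,p-1\}^2$. Hence, with $S'=S\cup\{1,p\}$, formula \eqref{eq:split} gives $d_\Sigma(S)\le d_\Sigma(S')=d_{\Sigma^c}(S')$. The entries of $\Sigma^c$ are $(a^{|i-j|}+a^{p-|i-j|})/(1-a^p)$, and its row sums are $(1+a)/(1-a)$. After normalization it is transitive and satisfies Assumption \ref{ass:mtp}, with
\[
r=p\,\frac{1-a}{1+a}\cdot\frac{1+a^p}{1-a^p}=p\tanh\frac T{2p}\coth\frac T2\le1+\frac T2 .
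\]
Now use Theorem \ref{thm:stat}(b) and the monotonicity of $k\log(4p/k)$ on $(0,p]$.
\end{proof}

Consider the least absolute deviation experiment of \cite{KT}, which has this design and standard Laplace errors. By Corollary \ref{cor:toep}, Theorem \ref{thm:lip} and Example \ref{ex:quant}, with high probability the excess risk is at most a universal multiple of
\[
\frac{(s+\log(1/\rho))\log(ep/s)}n,
\]
as soon as this quantity is below a universal constant. The bound is uniform as $\rho\to1$.

No comparable bound can hold for the $\ell_1$-error. With $N(0,\sigma^2)$ errors, the Kullback--Leibler divergence between the samples generated by $\beta^*=e_j$ and by $\beta^*=e_{j+1}$ is at most $nT/(p\sigma^2)$. So these two vectors cannot be told apart when $p\gg nT/\sigma^2$.

\subsection{Other stationary designs}

\begin{example}[Finely sampled rough processes]
For $1<\nu\le2$, sample the stationary Gaussian process with spectral density proportional to $1/(1+|\omega|^\nu)$ at the points $j/p$. Its covariance is the potential density of a killed symmetric stable process, so Assumption \ref{ass:mtp} holds \cite[Chapter 13]{MR}. The correlation function is continuous and positive. Hence $\tau$ stays bounded away from zero as $p\to\infty$, while $\eta_S\to0$. Theorem \ref{thm:stat}(a) gives $d(S)\le C_\nu s\log p$ for $s\ge1$. The process is Markov only for $\nu=2$.
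\end{example}

\begin{example}[Conditional autoregressions]
Let $\Theta$ be proportional to $\Delta+\mu I$, where $\mu>0$ and $\Delta$ is the Laplacian of a connected, weighted, vertex-transitive graph with eigenvalues $\lambda_1,\dots,\lambda_p$. Discrete tori of any dimension, hypercubes and complete graphs are included. Theorem \ref{thm:stat}(b) applies with $r=\sum_l\mu/(\mu+\lambda_l)$. As $\mu\to0$ we have $r\to1$, whereas the compatibility constant tends to zero.
\end{example}

\subsection{Role of the assumptions}

In the following examples, the variables denoted by $\xi$ are independent and standard normal.

\begin{example}[Non-negative correlations cannot replace Assumption \ref{ass:mtp}]
Let $p=2m$, and let $g_l=(\xi_0+\xi_l)/\sqrt2$ and $g_{m+l}=(\xi_0-\xi_l)/\sqrt2$ for $l\in[m]$. The correlation matrix is circulant, hence both Toeplitz and transitive. Its entries are non-negative and $\tau^2=1/2$. For $S=\{1,m+1\}$, the variables $g^\top\delta$ with $\delta\in T_S$ fill the whole span of $\xi_0,\dots,\xi_m$. So \eqref{eq:primal} gives $d(S)=m+1$. This matrix is singular, but by Fatou's lemma we still have $d(S)\ge p/2$ for $(1-\epsilon)\Sigma+\epsilon I$ with small $\epsilon>0$.
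\end{example}

\begin{example}[Assumption \ref{ass:mtp} alone is not enough]
Let $g_1=\xi_1$ and $g_l=(\xi_1+\xi_l)/\sqrt2$ for $2\le l\le p$. Assumption \ref{ass:mtp} holds and $\tau^2\ge1/2$. Given $g_1$, the other coordinates are independent, so \eqref{eq:split} gives $d(\{1\})=(p+1)/2$. Thus stationarity cannot be dropped from Theorem \ref{thm:stat}, and the condition $\Theta\one\succeq0$ cannot be dropped from Theorem \ref{thm:log}.
\end{example}

\begin{example}[Sharpness of Theorem \ref{thm:log}]\label{ex:ultra}
Let $2\le N\le m$, and let $W$ be a Brownian motion independent of the $\xi$'s. Consider the $p=Nm+1$ variables
\[
g_0=W(1),\qquad g_{il}=W(1-4^{-i})+2^{-i}\xi_{il},\qquad i\in[N],\ l\in[m].
\]
Their correlation matrix is strictly ultrametric: its off-diagonal entries lie in $[0,1)$, and $\Sigma_{xz}\ge\min\{\Sigma_{xy},\Sigma_{yz}\}$ for all indices $x,y,z$. Such a matrix satisfies Assumption \ref{ass:mtp} and $\Theta\one\succeq0$ \cite{MMS}. Here $\tau^2\ge3/4$, and $\eta_S=4^{-N}$ for $S=\{0\}$.

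Let $l(i)$ maximize $\xi_{il}$ over $l$, and put $\delta=\sum_i2^i(e_{i\,l(i)}-e_0)\in T_S$. Then
\[
\delta^\top\Sigma\delta=N+\sum_{i,i'}2^{-|i-i'|}\le4N,\qquad E[g^\top\delta]=N\,E\max_{l\le m}\xi_{1l}.
\]
By \eqref{eq:primal} and Jensen's inequality, $d(S)\ge\frac N4(E\max_l\xi_{1l})^2$. This is of order $\log(1/\eta_S)\log p$.
\end{example}

\section{Conclusion}

On stationary designs with non-negative partial correlations, the effective dimension of sign-constrained regression is determined, up to one logarithm, by the sparsity and the positive eigenvalue constant. No compatibility condition is needed for prediction or for noiseless recovery. The resulting oracle inequalities cover least squares, logistic and quantile regression, and they give fast rates on the Toeplitz design used in the simulations of \cite{Mei,KT}. Over transitive designs, NNLS attains the optimal constant $2$ without tuning.

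For general Toeplitz designs we have proved only the leading term $4s\log p$. We do not know whether it can be lowered to $2s\log(p/s)$, as in the transitive case.

\end{document}
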